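# Sharp sensitivity bounds for the approximate optimal partition in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal partition of a semidefinite optimization problem can be approximated by eigenspaces of a central solution with barrier parameter $\mu$. Mohammad-Nezhad and Terlaky bounded the change of these subspaces when the objective is perturbed by $\epsilon\bar C$. We determine the worst-case order of this change, jointly in $\epsilon$ and $\mu$, in terms of the singularity degrees of the two optimal sets. No nondegeneracy or strict complementarity is assumed. Under strict complementarity the order is $|\epsilon|\sqrt{1+|\epsilon|/\mu}$, for $|\epsilon|$ up to a constant times $\mu^{1/3}$. If the optimal solution is not unique, the earlier bound is at least of order $|\epsilon|/\mu$ and requires $|\epsilon|=O(\mu^2)$. Our bounds are attained inside nonlinearity intervals. We also prove that, outside a finite set of parameter values, a Lipschitz bound holds uniformly in $\mu$.

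**AMS classification:** 90C22, 90C31, 90C51

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices with the trace inner product. Given $A^1,\dots,A^m,C,\bar C\in\mathbb S^n$ and $b\in\mathbb R^m$, consider the parametric semidefinite optimization (SDO) problems

$$
\begin{aligned}
(\mathrm P_\epsilon)\quad&\min\{\langle C+\epsilon\bar C,X\rangle\mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
(\mathrm D_\epsilon)\quad&\max\Big\{b^Ty\ \Big|\ \sum_i y_iA^i+S=C+\epsilon\bar C,\ S\succeq0\Big\}.
\end{aligned}
$$

**Assumption 1.** The matrices $A^i$ are linearly independent.

**Assumption 2.** Both $(\mathrm P_0)$ and $(\mathrm D_0)$ are strictly feasible.

Since $S$ determines $y$, we omit $y$. Let $\mathcal E$ be the interval on which the optimal value is finite. Strict feasibility holds throughout $\operatorname{int}\mathcal E$ [6, Lemma 3.1]. For $\epsilon\in\operatorname{int}\mathcal E$ and $\mu>0$, the *central solution* $(X^\mu(\epsilon),S^\mu(\epsilon))$ is the unique feasible pair with $XS=\mu I$. It depends smoothly on $(\mu,\epsilon)$, see [5, Chapter 3]. Its dominant eigenspaces approximate the optimal partition, and we ask how fast they can turn as $\epsilon$ varies.

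### 1.1. Related works

Goldfarb and Scheinberg [6] introduced the optimal partition into parametric SDO. Mohammad-Nezhad and Terlaky [10] approximated it by eigenspaces of central solutions. In [11] they defined nonlinearity intervals and transition points, and proved the sensitivity theorem that we improve.

Let $\theta^\mu$ be the norm of the inverse Jacobian of the central path equations at $\epsilon=0$. Theorem 4.4 of [11] bounds the change of the approximation by a quantity of order $\theta^\mu|\epsilon|$. It requires that $|\epsilon|=O((\theta^\mu)^{-2})$, that $0$ and $\epsilon$ lie in a nonlinearity interval, and that $\mu$ be below an identification threshold at both parameter values. If uniqueness or strict complementarity fails, then $\theta^\mu\to\infty$ as $\mu\downarrow0$.

Later, Hauenstein et al. [8] proved that there are finitely many transition points and that the optimal set mapping can be discontinuous on a nonlinearity interval. Bellon et al. [2] studied the geometry of trajectories of optimal solutions. These works concern $\mu=0$.

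For fixed data, Luo, Sturm and Zhang [9] proved $O(\mu)$ convergence of the central path under strict complementarity. Da Cruz Neto, Ferreira and Monteiro [4] proved $O(\sqrt\mu)$ convergence for a class of problems without it. The general case is studied in [1, 12], and the role of the singularity degree in [13, 15, 16].

For perturbed data, Sturm and Zhang [17] obtained bounded derivatives with respect to the right-hand side under strict complementarity. With primal and dual exchanged, this corresponds to the derivative at $\epsilon=0$ in our strictly complementary case. Yıldırım [18] studied the limits of interior-point sensitivity ranges. We know of no earlier result that gives the joint worst-case order in $(\mu,\epsilon)$.

### 1.2. Contributions

- Theorem 3.5 bounds the change of the approximate partition under Assumptions 1 and 2 alone. If the primal optimal set has singularity degree $d$, the primal subspace is stable for $|\epsilon|$ up to order $\mu^{(2^d-1)/(2^d+1)}$. A companion bound covers the dual subspace.
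- Theorem 4.7 shows that each bound is attained, up to a constant factor, at every $(\mu,\epsilon)$ in its range. This remains true when $0$ is required to lie in a nonlinearity interval. In particular, the exponents of the stability radii are optimal.
- Theorem 5.1 shows that for any given problem, all but finitely many parameter values admit a radius and a Lipschitz constant independent of $\mu$.

For strictly complementary problems with more than one optimal solution, the comparison is as follows, up to constants (see Remark 1).

| | Range of $\lvert\epsilon\rvert$ | Bound |
|---|---|---|
| [11, Theorem 4.4] | at most $\mu^2$ | at least $\lvert\epsilon\rvert/\mu$ |
| Theorem 3.5 | $\mu^{1/3}$ | $\lvert\epsilon\rvert\sqrt{1+\lvert\epsilon\rvert/\mu}$ |

### 1.3. Organization of the paper

Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 proves the uniform bound, and Section 6 concludes.

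**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and list eigenvalues in decreasing order. For a subspace $U$, $P_U$ is the orthogonal projection onto $U$, and $M_U$ is the compression of $M$ to $U$. For subspaces of equal dimension,
$$\operatorname{dist}(U,V):=\|P_U-P_V\|_2=\|P_UP_{V^\perp}\|_2.$$
The relation $f\lesssim f'$ means $f\le Kf'$, where $K$ may depend on the data but not on $\mu$ or $\epsilon$. We write $f\asymp f'$ if $f\lesssim f'\lesssim f$. A dot denotes $\partial/\partial\epsilon$. Finally, $L:=\{\Delta\mid\langle A^i,\Delta\rangle=0\text{ for all }i\}$.

## 2. Preliminaries

### 2.1. The optimal partition and its approximation

Take a primal and a dual solution in the relative interiors of the optimal sets at $\epsilon$, and let $\mathcal B(\epsilon)$ and $\mathcal N(\epsilon)$ be their ranges. Together with $\mathcal T(\epsilon):=(\mathcal B(\epsilon)+\mathcal N(\epsilon))^\perp$, they form the *optimal partition*. *Strict complementarity* means $\mathcal T(\epsilon)=\{0\}$.

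A *transition point* is a parameter value at which the three dimensions are not locally constant. A *nonlinearity interval* is a maximal open interval on which the dimensions are constant and distinct parameters have distinct partitions. The set of transition points is finite [8, Theorem 1].

At $\epsilon=0$ we write $\mathcal B,\mathcal T,\mathcal N$ for the partition, $\mathcal P^*,\mathcal D^*$ for the optimal sets, and $X^*,S^*$ for the chosen solutions. If $\mathcal B=\{0\}$, then every dual feasible solution is optimal and $\mathcal N=\mathbb R^n$. The case $\mathcal N=\{0\}$ is symmetric. There is nothing to estimate in these two cases.

The *dominant $r$-dimensional subspace* of a symmetric matrix is spanned by eigenvectors of its $r$ largest eigenvalues. It is well defined if $\lambda_r>\lambda_{r+1}$. Let $\mathcal B^\mu(\epsilon)$ be the dominant subspace of $X^\mu(\epsilon)$ of dimension $\dim\mathcal B$, and let $\mathcal N^\mu(\epsilon)$ be that of $S^\mu(\epsilon)$ of dimension $\dim\mathcal N$. Under the hypotheses of [11, Theorem 4.4], these are the subspaces considered there.

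### 2.2. Singularity degree

Let an affine space $\mathcal L$ meet $\mathbb S^n_+$, and let $U$ be the range of a maximum rank matrix in the intersection. A *reduction sequence* of length $k\ge1$ consists of matrices $Z_1,\dots,Z_k$, each orthogonal to every element of $\mathcal L$, and subspaces
$$\mathbb R^n=V_0\supseteq V_1\supseteq\dots\supseteq V_k=U,$$
such that $(Z_i)_{V_{i-1}}$ is positive semidefinite with null space $V_i$. We allow $Z_i=0$. Such sequences exist by facial reduction [16], and we call the least length the *singularity degree*.

The next lemma is Sturm's error bound [16]. We include a proof of the form that we use.

**Lemma 2.1.** *Suppose that there is a reduction sequence of length $k$. Let $M$ range over a bounded subset of $\mathbb S_+^n$, and let $\delta$ be its distance from $\mathcal L$. Then*
$$\operatorname{tr}M_{U^\perp}\lesssim\delta^{2^{1-k}},\qquad \operatorname{dist}(M,\mathcal L\cap\mathbb S^n_+)\lesssim\delta^{2^{-k}}.$$

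*Proof.* Put $t_i=\operatorname{tr}M_{V_i^\perp}$, so that $t_0=0$. Semidefiniteness gives $\|M-P_{V_i}MP_{V_i}\|\lesssim\sqrt{t_i}$. Since $|\langle Z_i,M\rangle|\lesssim\delta$,
$$t_i-t_{i-1}\lesssim\langle Z_i,P_{V_{i-1}}MP_{V_{i-1}}\rangle\lesssim\delta+\sqrt{t_{i-1}}.$$
The first claim follows by induction.

Let $\xi=\delta^{2^{-k}}$. The matrix $P_UMP_U\succeq0$ is within $O(\xi)$ of $M$. It is therefore within $O(\xi)$ of a solution $M'$ of the consistent linear system $M'\in\mathcal L$, $M'=P_UM'P_U$. Fix $M^*\in\mathcal L\cap\mathbb S^n_+$ with range $U$. For a large constant $K$, the matrix $(M'+K\xi M^*)/(1+K\xi)$ lies in $\mathcal L\cap\mathbb S^n_+$ and is within $O(\xi)$ of $M$. ∎

Let $d_P$ and $d_D$ be the singularity degrees of
$$\mathcal L_P=\{X\in X^*+L\mid\langle S^*,X\rangle=0\},\qquad \mathcal L_D=\{S\in S^*+L^\perp\mid\langle X^*,S\rangle=0\}.$$
These spaces meet $\mathbb S^n_+$ in $\mathcal P^*$ and $\mathcal D^*$.

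In a sequence for $\mathcal L_P$, every $Z_i$ lies in $L^\perp+\mathbb RS^*$. For large $t$, $Z_1+tS^*$ is a positive multiple of an element of $\mathcal D^*$, so the range of $Z_1$ lies in $\mathcal N$. We may therefore take $Z_1=S^*$ and $Z_2,Z_3,\ldots\in L^\perp$. The dual statement is symmetric. This has three consequences:

- $d_P=1$, $d_D=1$ and strict complementarity are equivalent.
- Both degrees are at most $1+\dim\mathcal T$.
- Upper bounds on the degrees are preserved under direct sums of problems.

We call a pair of integers $(d,d')$ *admissible* if $d=d'=1$ or $d,d'\ge2$. A problem has *type* $(d,d')$ if $d_P\le d$ and $d_D\le d'$. Every problem has the admissible type $(d_P,d_D)$.

### 2.3. Dominant subspaces

**Lemma 2.2.** *Write $M=\begin{pmatrix}A&F\\F^T&H\end{pmatrix}\succ0$ with respect to $U\oplus U^\perp$, where $\dim U=r$. Suppose that $A\succeq aI$, $H\preceq wI$ and $w\le a/4$. Then $\lambda_r(M)\ge a$ and $\lambda_{r+1}(M)\le w$. The dominant $r$-dimensional subspace $\hat U$ satisfies*
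$$\operatorname{dist}(\hat U,U)\le\sqrt{w/a},\qquad \tfrac12\|A^{-1}F\|_2\le\operatorname{dist}(\hat U,U)\le2\|A^{-1}F\|_2.$$

*Proof.* The eigenvalue bounds follow from the min-max principle. Thus $M\succeq aP_{\hat U}$, and $a\|P_{\hat U}z\|^2\le w$ for unit vectors $z\in U^\perp$. This is the first distance bound.

Let the columns of $\binom{Q_1}{Q_2}$ be orthonormal eigenvectors spanning $\hat U^\perp$, with eigenvalue matrix $\Lambda$. Then $\|Q_1\|_2=\operatorname{dist}(\hat U,U)\le\frac12$, and the singular values of $Q_2$ lie in $[\sqrt3/2,1]$. The first block row of the eigenvector equation gives
$$A^{-1}FQ_2=-Q_1+A^{-1}Q_1\Lambda.$$
The last term has norm at most $\|Q_1\|_2/4$, which proves the remaining inequalities. ∎

We also use a standard formula. If $M$ varies smoothly and $\lambda_r>\lambda_{r+1}$, then the dominant projection $P$ is smooth. In an orthonormal eigenbasis $(u_i)$ of $M$, the only nonzero entries of $\dot P$ are
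$$u_i^T\dot Pu_j=u_j^T\dot Pu_i=\frac{u_i^T\dot Mu_j}{\lambda_i-\lambda_j},\qquad i\le r<j.\tag{1}$$
This follows by differentiating $P^2=P$ and $PM=MP$.

## 3. Sensitivity of the approximate optimal partition

Fix a problem of admissible type $(d,d')$. Put
$$p=2^d,\qquad q=2^{d'},\qquad g=\mu+|\epsilon|^{p/(p-1)},\qquad h=\mu+|\epsilon|,$$
and define
$$
\begin{aligned}
\omega_{\mathcal B}&=g^{1/p}\sqrt{h/\mu},&\qquad\alpha_{\mathcal B}&=\frac{p-1}{p+1},\\
\omega_{\mathcal N}&=h^{1/q}\sqrt{g/\mu},&\alpha_{\mathcal N}&=\Big(\frac p{p-1}+\frac2q\Big)^{-1},
\end{aligned}
\qquad
\beta=\begin{cases}1/2,&d=d'=1,\\3/4,&d=d'=2,\\1,&\text{otherwise.}\end{cases}
$$
The letter $\mathcal U$ stands for either $\mathcal B$ or $\mathcal N$. For a sufficiently small constant $c>0$, let
$$\Omega_{\mathcal U}=\{(\mu,\epsilon)\mid0<\mu\le c,\ |\epsilon|\le c\mu^{\alpha_{\mathcal U}}\}.$$
We abbreviate $X=X^\mu(\epsilon)$ and $S=S^\mu(\epsilon)$.

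### 3.1. Bounds for arbitrary singularity degrees

**Lemma 3.1.** *For $0<\mu\le1$ and small $|\epsilon|$, the matrices $X$ and $S$ are uniformly bounded, and*
$$\operatorname{tr}X_{\mathcal N}\lesssim g,\quad\operatorname{tr}S_{\mathcal B}\lesssim h,\quad\operatorname{tr}X_{\mathcal B^\perp}\lesssim g^{2/p},\quad\operatorname{tr}S_{\mathcal N^\perp}\lesssim h^{2/q},\tag{2}$$
$$\lambda_{\min}(X_{\mathcal B})\gtrsim\mu/h,\qquad\lambda_{\min}(S_{\mathcal N})\gtrsim\mu/g,\tag{3}$$
$$\|X^{-1/2}\dot XX^{-1/2}\|=\|S^{-1/2}\dot SS^{-1/2}\|\lesssim1/\mu.\tag{4}$$

*Proof.* Let $(X^\circ,S^\circ)$ be strictly feasible at $0$. From $\langle X-X^\circ,S-S^\circ-\epsilon\bar C\rangle=0$ we get
$$\langle X,S^\circ+\epsilon\bar C\rangle+\langle X^\circ,S\rangle=n\mu+\langle X^\circ,S^\circ+\epsilon\bar C\rangle,$$
which gives boundedness. In the same way, every $\tilde X\in\mathcal P^*$ satisfies
$$\langle X,S^*\rangle+\langle\tilde X,S\rangle=n\mu-\epsilon\langle\bar C,X-\tilde X\rangle.$$
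The choice $\tilde X=X^*$ gives $\langle X^*,S\rangle\lesssim h$. Hence $\operatorname{dist}(S,\mathcal L_D)\lesssim|\epsilon|+\langle X^*,S\rangle\lesssim h$.

Next let $\delta=\langle X,S^*\rangle$, so that $\operatorname{dist}(X,\mathcal L_P)\lesssim\delta$, and choose $\tilde X$ nearest to $X$. Lemma 2.1 gives $\delta\lesssim\mu+|\epsilon|\delta^{1/p}$, and so $\delta\lesssim g$. These estimates and Lemma 2.1 prove (2).

For $M\succ0$ one has $M_U\succeq((M^{-1})_U)^{-1}$. Since $X^{-1}=S/\mu$, (3) follows from (2).

Finally, $\dot X\in L$, $\dot S-\bar C\in L^\perp$ and $\dot S=-\mu X^{-1}\dot XX^{-1}$. With $D=X^{-1/2}\dot XX^{-1/2}$, we obtain $S^{-1/2}\dot SS^{-1/2}=-D$ and
$$\mu\|D\|^2=-\langle\dot X,\dot S\rangle=-\langle D,X^{1/2}\bar CX^{1/2}\rangle\lesssim\|D\|.\qquad∎$$

**Lemma 3.2.** *On $\Omega_{\mathcal U}$ the subspace $\mathcal U^\mu(\epsilon)$ is well defined, and*
$$\operatorname{dist}(\mathcal U^\mu(\epsilon),\mathcal U)\lesssim\omega_{\mathcal U},\qquad\|\dot P_{\mathcal U^\mu(\epsilon)}\|\lesssim\omega_{\mathcal U}/\mu.$$
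*Moreover, $\sup_{\Omega_{\mathcal U}}\omega_{\mathcal U}\to0$ as $c\to0$.*

*Proof.* We have
$$\omega_{\mathcal B}^2\asymp\mu^{2/p}+|\epsilon|^{2/(p-1)}+|\epsilon|\mu^{2/p-1}+|\epsilon|^{1/\alpha_{\mathcal B}}/\mu.$$
Treating $|\epsilon|\le\mu$ and $|\epsilon|\ge\mu$ separately gives
$$\omega_{\mathcal N}^2\asymp h^{2/q}+|\epsilon|^{1/\alpha_{\mathcal N}}/\mu.$$
Since $\alpha_{\mathcal B}\ge1-2/p$, the last assertion follows.

By (2) and (3), Lemma 2.2 applies to $(X,\mathcal B)$ or $(S,\mathcal N)$, respectively, with $w/a\asymp\omega_{\mathcal U}^2$. This gives the spectral gap and the distance bound. By (4), each entry in (1) is at most a constant times
$$\frac{\sqrt{\lambda_i\lambda_j}}{\mu(\lambda_i-\lambda_j)}\le\frac4{3\mu}\sqrt{w/a}.\qquad∎$$

### 3.2. A cancellation for types (1,1) and (2,2)

In this subsection $d=d'\in\{1,2\}$, so that $p=q=2d$ and $\beta=1-1/p$. The bounds of Lemma 3.2 can then be improved.

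Number the blocks $(\mathcal B,\mathcal N)$ by $0,1$ if $d=1$, and the blocks $(\mathcal B,\mathcal T,\mathcal N)$ by $0,1,2$ if $d=2$. Let $M^{(k)}$ retain the blocks $M_{ij}$ with $i+j=k$ and be zero elsewhere. Define $M^{(>k)}$, $M^{(\ge k)}$ and $M^{(<k)}$ accordingly. Let $M^{\rm e}$ and $M^{\rm o}$ be the sums of the $M^{(k)}$ over even and odd $k$.

At $\epsilon=0$, the distance estimate below corresponds to the convergence rates in [4, 9]. Block scalings and sign symmetries of the kind used here appear in work on analyticity of central paths [4, 14].

**Lemma 3.3.** *For $Y\in L$ and $Z\in L^\perp$,*
$$|\langle Y^{(k)},Z^{(k)}\rangle|\lesssim\|Y^{(>k)}\|\,\|Z^{(k)}\|+\|Y^{(\ge k)}\|\,\|Z^{(<k)}\|.$$

*Proof.* A linear map on $L$ has a bounded right inverse on its image. Hence there is $Y'\in L$ with $Y'^{(>k)}=Y^{(>k)}$ and $\|Y'\|\lesssim\|Y^{(>k)}\|$. There is also $\Delta\in L$ with $\Delta^{(\ge k)}=(Y-Y')^{(\ge k)}$ and $\|\Delta\|\lesssim\|Y^{(\ge k)}\|$. The claim follows from
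$$0=\langle\Delta,Z\rangle=\langle Y^{(k)}-Y'^{(k)},Z^{(k)}\rangle+\langle\Delta^{(<k)},Z^{(<k)}\rangle.\qquad∎$$

**Lemma 3.4.** *Let $d=d'\in\{1,2\}$ and $(\mu,\epsilon)\in\Omega_{\mathcal U}$.*

*(a) If $|\epsilon|\le\mu^\beta$, then $\operatorname{dist}(\mathcal U^\mu(\epsilon),\mathcal U)\lesssim h\mu^{-\beta}\omega_{\mathcal U}$.*

*(b) If $|\epsilon|\le\mu$, then $\|\dot P_{\mathcal U^\mu(\epsilon)}\|\lesssim\mu^{-\beta}\omega_{\mathcal U}$.*

*Proof.* Put $\tau=\mu^{1/p}$ and $\sigma=h^{1/p}$. In both cases $g\asymp\mu$. Also $\mu^{-\beta}=\tau/\mu$ and $\tau\le\sigma\le\tau h/\mu$. By (2) and semidefiniteness,
$$\|X^{(k)}\|\lesssim\tau^k,\qquad\|S^{(k)}\|\lesssim\sigma^{p-k}.\tag{5}$$

(a) Let $R=\operatorname{diag}((-1)^iI)$, so that $RMR=M^{\rm e}-M^{\rm o}$. Both $X^{\rm e}\pm X^{\rm o}$ are positive definite, and $S^{\rm e}\pm S^{\rm o}=\mu(X^{\rm e}\pm X^{\rm o})^{-1}$.

Choose a congruence taking $X^{\rm e}$ to $I$ and $X^{\rm o}$ to $\operatorname{diag}(\rho_i)$, where $|\rho_i|<1$. The dual congruence takes $S^{\rm e}$ to $\operatorname{diag}(\mu/(1-\rho_i^2))$ and $S^{\rm o}$ to $\operatorname{diag}(-\mu\rho_i/(1-\rho_i^2))$. With $\kappa=\max|\rho_i|$, we get
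$$\pm X^{\rm o}\preceq\kappa X^{\rm e},\qquad\pm S^{\rm o}\preceq\kappa S^{\rm e},\qquad\mu\kappa^2\le-\langle X^{\rm o},S^{\rm o}\rangle.\tag{6}$$
The first two inequalities improve both bounds in (5) by a factor $\kappa$ when $k$ is odd.

Apply Lemma 3.3 to $Y=X-X^*$ and $Z=S-S^*-\epsilon\bar C$, noting that $X^*=(X^*)^{(0)}$ and $S^*=(S^*)^{(p)}$. For odd $k$ we obtain
$$
\begin{aligned}
|\langle X^{(k)},S^{(k)}\rangle|
&\lesssim\tau^{k+1}(\kappa\sigma^{p-k}+h)+(\kappa+\tau)\tau^k\sigma^{p-k+1}+h\kappa\tau^k\\
&\lesssim(\kappa+\tau)\tau h.
\end{aligned}
$$
Summing over odd $k$ and using (6) gives $\kappa^2\lesssim(\kappa+\tau)\tau h/\mu$. Hence
$$\kappa\lesssim\tau h/\mu=h\mu^{-\beta}.\tag{7}$$

By (6), $\|X_{00}^{-1/2}X_{01}\|\lesssim\kappa\tau$. If $d=2$, semidefiniteness also gives $\|X_{00}^{-1/2}X_{02}\|\lesssim\tau^2$. Lemma 2.2 and (3) therefore give
$$\operatorname{dist}(\mathcal B^\mu(\epsilon),\mathcal B)\lesssim(\kappa+\tau)\tau\sqrt{h/\mu}.$$
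The same argument for $S$ gives $\operatorname{dist}(\mathcal N^\mu(\epsilon),\mathcal N)\lesssim(\kappa+\sigma)\sigma$. Since $\omega_{\mathcal B}\asymp\tau\sqrt{h/\mu}$ and $\omega_{\mathcal N}\asymp\sigma$, part (a) follows from (7).

(b) Now $\sigma\asymp\tau\asymp\omega_{\mathcal U}$ and $\kappa\lesssim\tau$. Let $\Gamma=\operatorname{diag}(\tau^iI)$, and set
$$H=\mu^{-1}\Gamma S\Gamma,\qquad E=\mu\Gamma^{-1}\dot X\Gamma^{-1},\qquad F=\Gamma\dot S\Gamma=-HEH.$$
By (5), both $H$ and $H^{-1}=\Gamma^{-1}X\Gamma^{-1}$ are bounded. By (4), $E$ and $F$ are bounded. Moreover $\|H^{\rm o}\|\lesssim\tau$, and so
$$F^{\rm o}=-H^{\rm e}E^{\rm o}H^{\rm e}+O(\tau).$$
Put $\nu=\|E^{\rm o}\|$. The matrix $H^{\rm e}=(H+RHR)/2$ is uniformly positive definite. Thus
$$\|F^{\rm o}\|\lesssim\nu+\tau,\qquad\nu^2\lesssim|\langle E^{\rm o},F^{\rm o}\rangle|+\tau\nu.$$

Apply Lemma 3.3 to $Y=\mu\dot X$ and $Z=\dot S-\bar C$. Here $Y^{(k)}=\tau^kE^{(k)}$ and $Z^{(k)}=\tau^{-k}F^{(k)}-\bar C^{(k)}$. For odd $k$,
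$$|\langle E^{(k)},F^{(k)}\rangle|\lesssim\tau^{k+1}\tau^{-k}(\nu+\tau)+\tau^k(\nu+\tau)\tau^{1-k}+\tau^k\nu\lesssim\tau(\nu+\tau).$$
It follows that $\nu\lesssim\tau$.

Consequently, the $(0,0)$ block of $\mu\dot X$ is $O(1)$ and all its other blocks are $O(\tau^2)$. Since $\mu\dot S^{(k)}=\tau^{p-k}F^{(k)}$, the same holds for $\mu\dot S$ with $(d,d)$ in place of $(0,0)$.

By (a), a unit vector $z\perp\mathcal U^\mu(\epsilon)$ has $\|P_{\mathcal U}z\|\lesssim\tau^2$. So the numerators in (1) are $O(\tau^2/\mu)$. The denominators are bounded below by (3) and Lemma 2.2. Since $\tau^2/\mu\asymp\mu^{-\beta}\omega_{\mathcal U}$, this proves (b). ∎

### 3.3. The main bound

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, and let the problem have admissible type $(d,d')$. There are $c,K>0$ with the following property. For $\mathcal U\in\{\mathcal B,\mathcal N\}$, $0<\mu\le c$ and $|\epsilon|\le c\mu^{\alpha_{\mathcal U}}$, the subspace $\mathcal U^\mu(\epsilon)$ is well defined and*
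$$\operatorname{dist}\big(\mathcal U^\mu(\epsilon),\mathcal U^\mu(0)\big)\le K\,\frac{|\epsilon|}{\mu^\beta+|\epsilon|}\,\omega_{\mathcal U}.\tag{8}$$
*In particular, under strict complementarity,*
$$\operatorname{dist}\big(\mathcal U^\mu(\epsilon),\mathcal U^\mu(0)\big)\le K|\epsilon|\sqrt{1+|\epsilon|/\mu}\qquad\text{for }|\epsilon|\le c\mu^{1/3}.\tag{9}$$

*Proof.* Both $h$ and $\omega_{\mathcal U}$ increase with $|\epsilon|$. We distinguish three ranges.

If $|\epsilon|\ge\mu^\beta$, use the distance bound of Lemma 3.2 at $0$ and at $\epsilon$, together with the triangle inequality.

If $\mu<|\epsilon|<\mu^\beta$, then $\beta<1$ and $h\le2|\epsilon|$. Use Lemma 3.4(a) in the same way.

If $|\epsilon|\le\mu$, integrate the derivative of the projection from $0$ to $\epsilon$. Use Lemma 3.2 when $\beta=1$ and Lemma 3.4(b) otherwise.

This proves (8). Setting $p=q=2$ gives (9). ∎

The approximation of $\mathcal T$ has projection $I-P_{\mathcal B^\mu(\epsilon)}-P_{\mathcal N^\mu(\epsilon)}$. On $\Omega_{\mathcal B}\cap\Omega_{\mathcal N}$, its change is therefore at most the sum of the two bounds.

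**Remark 1 (comparison with [11]).** The first two block rows of the Jacobian in [11] are the linear constraints. The third maps $(\Delta X,\Delta S)$ to the symmetric part of $S\Delta X+X\Delta S$.

Suppose that strict complementarity holds and there are two distinct optimal pairs. At $\epsilon=0$, (5)–(7) give $\|SP_{\mathcal B}\|+\|XP_{\mathcal N}\|\lesssim\mu$. The Jacobian thus maps the difference of the two pairs to a vector of norm $O(\mu)$. Hence $\theta^\mu\gtrsim1/\mu$, which justifies the table in Section 1.2.

If strict complementarity fails, take a unit vector $z\in\mathcal T$. The semialgebraic function $z^T(X^\mu(0)+S^\mu(0))z$ is at least $2\sqrt\mu$ and tends to $0$. By its Puiseux expansion, its derivative is $\gtrsim\mu^{-1/2}$. Differentiating the central path equations in $\mu$ then gives $\theta^\mu\gtrsim\mu^{-1/2}$. So the radius in [11] is $O(\mu)$, whereas $\alpha_{\mathcal B},\alpha_{\mathcal N}<1$. On its smaller range, the estimate of [11] may still be the better one for a particular problem of this kind, since (8) is a worst-case bound.

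**Remark 2.** If strict complementarity holds and $\mathcal P^*=\{X^*\}$, then $\|X-X^*\|\lesssim\sqrt g$ by Lemma 2.1. The first bound in (3) improves to $\lambda_{\min}(X_{\mathcal B})\gtrsim1$, and the factor $\sqrt{h/\mu}$ disappears from the proofs. Since $\mathcal N^\mu(\epsilon)=\mathcal B^\mu(\epsilon)^\perp$, both distances are at most $K|\epsilon|$ for $\mu,|\epsilon|\le c$. This includes the case of bounded $\theta^\mu$.

## 4. Tightness of the bounds

### 4.1. Building blocks

Each example displays one side of a primal-dual pair: a block diagonal matrix, affine in scalar variables, and a linear objective to be minimized. The central solution minimizes the objective minus $\mu\log\det$. At $\epsilon=0$ the displayed side is strictly feasible, has optimal value $0$, and has a compact optimal set. By conic duality the other side is strictly feasible too. In the examples we take $\epsilon\ge0$ and $(\mu,\epsilon)\in\Omega_{\mathcal U}$.

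The projection onto $\mathcal U^\mu(\epsilon)$ is block diagonal and is within distance $\frac12$ of $P_{\mathcal U}$. In each block it is therefore the dominant projection of the same rank as $P_{\mathcal U}$. **It suffices to prove a lower bound in one block.**

To verify types, we use reduction sequences that remove diagonal positions.

- *Displayed side.* Step 1 removes the positions carrying a positive multiple of a variable in the objective at $\epsilon=0$. A later step can remove a position carrying a positive multiple of a variable that also occurs off the diagonal in a row already removed. The linear relation between the two entries supplies the matrix $Z_i$.
- *Other side.* Step 1 uses a maximum rank optimal solution of the displayed side. Later steps use directions in the displayed variables that preserve the objective, with unlisted variables equal to zero. The sequence is complete once only the positions from step 1 of the displayed side remain. By Section 2.2, those positions lie in the range of a maximum rank solution of the other side.

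Define the repeated squaring chain, a standard device in error bound examples [16], by
$$\mathsf C_d(x)=\bigoplus_{k=1}^d\begin{pmatrix}1&x_{k-1}\\x_{k-1}&x_k\end{pmatrix}.$$

**Lemma 4.1.** *Let $y_0=\epsilon$, $y_1,\dots,y_d>0$ and $y_d\asymp1$.*

*(a) Suppose that $\eta_k\asymp\mu+y_{k-1}^2/y_k$ for $1\le k\le d$, and $\eta_k\asymp y_k^2/y_{k+1}$ for $1\le k<d$. Then $\eta_k\asymp g$ and $\eta_k/y_k\asymp g^{2^k/p}$.*

*(b) Suppose that $y_k=\mu/(x_k-x_{k-1}^2)$ for $1\le k\le d$, and $y_k\asymp x_ky_{k+1}$ for $0\le k<d$. Then $x_k\asymp g^{2^k/p}$ for $k\ge1$, and $x_0\asymp\epsilon g^{2/p-1}$.*

*Proof.* (a) We have $\eta_{k+1}\asymp\mu+\eta_k\asymp\eta_k$, so all $\eta_k$ are comparable to $\eta:=\eta_1$. Next, $(\eta/y_k)^2\asymp\eta/y_{k+1}$ and $\eta/y_d\asymp\eta$, so $\eta/y_k\asymp\eta^{2^k/p}$. The relation for $k=1$ becomes $\eta\asymp\mu+\epsilon^2\eta^{2/p-1}$, whence $\eta\asymp g$.

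(b) Apply (a) to $\eta_k=x_ky_k=\mu+x_{k-1}^2y_k$. ∎

Consider positive definite matrices with prescribed diagonal entries $a_i$ and superdiagonal entries $\rho_i\sqrt{a_ia_{i+1}}$. The determinant is maximized by the matrix $G$ with
$$G_{ij}=\rho_i\cdots\rho_{j-1}\sqrt{a_ia_j}\quad(i<j),\qquad\det G=\prod_ia_i\prod_i(1-\rho_i^2).\tag{10}$$
Indeed, $G^{-1}$ is tridiagonal, which is the optimality condition [7]. With new variables $t_1,t_2,t_3$ that do not enter the objective, let
$$\mathsf G(a_1,a_2,a_3)=\begin{pmatrix}a_1&t_1&t_3\\t_1&a_2&t_2\\t_3&t_2&a_3\end{pmatrix}\oplus(t_1)\oplus(t_2).$$

**Lemma 4.2.** *The maximum of $\det\mathsf G$ over $t$, subject to $\mathsf G\succ0$, is a constant times $a_1^{3/2}a_2^2a_3^{3/2}$. At the maximizer, the dominant eigenline of the $3\times3$ block is a bi-Lipschitz function of $\zeta=(\sqrt{a_2/a_1},\sqrt{a_3/a_1})$ for small $\zeta$.*

*Proof.* By (10), we maximize $\rho_i(1-\rho_i^2)$ for $i=1,2$, so $\rho_i=1/\sqrt3$. This gives the first claim. The block divided by $a_1$ is polynomial in $\zeta$ and equals $\operatorname{diag}(1,0,0)$ at $\zeta=0$. Its dominant eigenvector is thus analytic near $\zeta=0$, with expansion $(1,\zeta_1/\sqrt3,\zeta_2/3)+O(\|\zeta\|^2)$. The derivative of the eigenline at $0$ is injective. ∎

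### 4.2. The primal subspace

**Example 4.3 ($d=d'\in\{1,2\}$).** Minimize $x_d+\epsilon(u-x_0)$ subject to
$$X=\mathsf C_d(x)\oplus(u)\oplus(1-u)\oplus(t)\oplus\begin{pmatrix}1&t&x_0\\t&u+x_1&0\\x_0&0&2x_1\end{pmatrix}\succeq0.$$

*Type.* At $\epsilon=0$ the optimal set is given by $x=0$, $0\le u\le1$, $0\le t\le\sqrt u$. Primal step $j$ removes the multiples of $x_{d+1-j}$, so $d_P\le d$. If $d=2$, the direction $x_1=1$ completes a dual sequence of length $2$.

*Central solution.* Put $a=u+x_1$ and $t=\rho\sqrt a$. The last two blocks have joint determinant $a^{3/2}\rho(2x_1-x_0^2-2x_1\rho^2)$. It is maximal at
$$\rho^2=\frac{2x_1-x_0^2}{6x_1}\in\Big[\frac16,\frac13\Big],$$
where its logarithm is, up to a constant,
$$\psi=\tfrac32\log a+\tfrac32\log(2x_1-x_0^2)-\tfrac12\log x_1.$$
Let $y_k=\mu/(x_k-x_{k-1}^2)$. Stationarity in $x_0$ and $x_1$ reads
$$\epsilon=2x_0y_1+\frac{3\mu x_0}{2x_1-x_0^2},\qquad y_1+\mu\,\partial_{x_1}\psi=\begin{cases}1,&d=1,\\2x_1y_2,&d=2,\end{cases}$$
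and $y_2=1$ if $d=2$. Since $\mu/(2x_1-x_0^2)\le y_1$ and $0\le\mu\,\partial_{x_1}\psi\le5y_1$, Lemma 4.1(b) applies.

Stationarity in $u$ reads
$$\frac\epsilon\mu+\frac1{1-u}=\frac1u+\frac3{2a}.$$
The right side lies between $1/u$ and $5/(2u)$, so $u\le5/7$ and $u\asymp\mu/h$. Since $x_1/u\asymp\omega_{\mathcal B}^2\lesssim1$, also $a\asymp\mu/h$.

*Rotation.* In the last block, $\mathcal B$ is spanned by the first two coordinates. So is $\mathcal B^\mu(0)$, because $x_0=0$ at $\epsilon=0$. For this block the matrix $A^{-1}F$ of Lemma 2.2 equals
$$\frac{x_0}{1-\rho^2}\begin{pmatrix}1\\-\rho/\sqrt a\end{pmatrix}.$$
Therefore
$$\operatorname{dist}(\mathcal B^\mu(\epsilon),\mathcal B^\mu(0))\gtrsim\frac{x_0}{\sqrt a}\asymp\frac{\epsilon}{g^{1-1/p}}\,\omega_{\mathcal B}\asymp\frac{\epsilon}{\mu^\beta+\epsilon}\,\omega_{\mathcal B}.$$

**Remark 3.** For $d=1$, Example 4.3 has order $8$. For every real $\epsilon$, an optimal solution has $x_0=\epsilon/2$ and $x_1=\epsilon^2/4$. Take $u=0$, $\frac12$ or $1$ according as $\epsilon$ is positive, zero or negative, and take $t>0$ small. This solution has rank $6$.

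There is an optimal slack of rank $2$. For $\epsilon\ne0$ it consists of the outer product of $(-\epsilon/2,1)$ in the first block and the entry $|\epsilon|$ at the vanishing scalar block. For $\epsilon=0$ it is supported on the positions of $x_1$ and $2x_1$.

So $\mathbb R$ is a nonlinearity interval on which strict complementarity holds. Yet the coordinate of $(u)$ lies in $\mathcal B(\epsilon)$ for $\epsilon\le0$ and in $\mathcal N(\epsilon)$ for $\epsilon>0$. Thus the optimal partition itself can jump on a nonlinearity interval.

**Example 4.4 ($d,d'\ge2$, not both equal to $2$).** Minimize $x_d+\epsilon(u-x_0)$ subject to
$$X=\mathsf C_d(x)\oplus(1-u)\oplus\mathsf G(u,x_2,x_1)\succeq0.$$

*Type.* At $\epsilon=0$ the optimal set is given by $x=0$, $t=0$, $0\le u\le1$. Primal step $j$ removes $x_{d+1-j}$, and step $d$ also removes $t_1,t_2$. If $d\ge3$, the direction $x_1=\dots=x_{d-1}=2$, $t_1=t_2=1$ shows that $d_D\le2$. If $d=2$, the direction $x_1=t_1=1$ followed by the direction $t_2=1$ shows that $d_D\le3\le d'$.

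*Central solution.* Eliminate $t$ by Lemma 4.2. Put $w_1=\frac32$, $w_2=2$ and $w_k=0$ for $k>2$, and let $y_k=\mu/(x_k-x_{k-1}^2)$. Stationarity in $x$ reads
$$\epsilon=2x_0y_1,\qquad y_k+\frac{w_k\mu}{x_k}=2x_ky_{k+1}\quad(1\le k<d),\qquad y_d+\frac{w_d\mu}{x_d}=1.$$
Since $\mu/x_k\le y_k$, Lemma 4.1(b) applies. With $\eta_k=x_ky_k$ we also have the exact relations
$$2(\eta_{k+1}-\mu)=\eta_k+w_k\mu,\qquad x_d=\eta_d+w_d\mu,\qquad x_k^2=x_{k+1}(1-\mu/\eta_{k+1}).$$
They show that $x_1$ is an increasing function of $\eta_1$. As $\eta_1\ge\mu$, with equality at $\epsilon=0$, we get $x_1(\epsilon)\ge x_1(0)$.

The equation for $u$ is $\epsilon/\mu=3/(2u)-1/(1-u)$. Hence $u\asymp\mu/h$, and $u$ is a smooth function of $\epsilon/\mu$ with negative derivative. It follows that $1-\sqrt{u(\epsilon)/u(0)}\asymp\epsilon/h$.

*Rotation.* In Lemma 4.2 we have $\zeta_1\lesssim\zeta_2=\sqrt{x_1/u}\asymp\omega_{\mathcal B}$, which is small. Therefore
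$$\operatorname{dist}(\mathcal B^\mu(\epsilon),\mathcal B^\mu(0))\gtrsim\zeta_2(\epsilon)-\zeta_2(0)\ge\zeta_2(\epsilon)\Big(1-\sqrt{u(\epsilon)/u(0)}\Big)\asymp\frac\epsilon h\,\omega_{\mathcal B}.$$

### 4.3. The dual subspace

Here we display the dual side. Put $y_0=\epsilon$, $v=1-y_d$, and
$$\mathsf Y_k=\begin{pmatrix}\eta_k&y_{k-1}\\y_{k-1}&y_k\end{pmatrix},\qquad\mathsf H=(s_{d'}-\epsilon)\oplus\bigoplus_{k=2}^{d'}\begin{pmatrix}1&s_{k-1}\\s_{k-1}&s_k\end{pmatrix}.$$
Both examples minimize $\eta_1+\dots+\eta_d+s_{d'}$. At $\epsilon=0$, optimal solutions have $y_d\in[0,1]$ and all other variables zero. Thus $\mathcal N$ is spanned by the positions carrying $1$, $y_d$ and $v$.

**Example 4.5 ($d,d'\ge2$, not both equal to $2$).** Let
$$S=\mathsf Y_1\oplus\dots\oplus\mathsf Y_d\oplus\mathsf H\oplus\mathsf G(v,s_2,s_1).$$

*Type.* Dual step $j$ removes $s_{d'+1-j}$. In addition, step 1 removes the $\eta_k$, step 2 removes $y_1,\dots,y_{d-1}$, and step $d'$ removes $t_1,t_2$. So $d_D\le d'$.

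Primal step $j=2,\dots,d$ uses the direction $y_{d+1-j}=1$. To these we add the directions of Example 4.4, with $(s,d')$ in place of $(x,d)$. The added directions finish at step 2 if $d'\ge3$, and at step $3\le d$ if $d'=2$. So $d_P\le d$.

*Central solution.* After $t$ is eliminated, the variables $(\eta,y)$ and $s$ separate. Stationarity in $(\eta,y)$ reads
$$\eta_k=\mu+\frac{y_{k-1}^2}{y_k},\qquad\eta_k=\frac{2y_k^2}{y_{k+1}}=2(\eta_{k+1}-\mu)\quad(k<d),\qquad\frac{\eta_d}\mu=\frac{3(1-v)}{2v}.$$
The last equation gives $y_d\asymp1$ and $v\asymp\mu/\eta_d$. So $v\asymp\mu/g$ by Lemma 4.1(a). Moreover $v$ is a decreasing function of $\eta_1$, and $\eta_1\ge\mu$ with equality at $\epsilon=0$. Hence $v(\epsilon)\le v(0)$.

For $s$, substitute $s_k=c_ks_{d'}^{2^k/q}$ for $k<d'$. The barrier splits into a function of the $c_k$ and a function of $s_{d'}$, so the optimal $c_k$ are positive constants. For some constant $w>0$, the quantity $\phi=s_{d'}/\mu$ satisfies
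$$1=\frac w\phi+\frac1{\phi-\epsilon/\mu}.$$
Thus $h\le s_{d'}\le h+w\mu$, and $\phi$ is a smooth function of $\epsilon/\mu$ with positive derivative. It follows that $s_k\asymp h^{2^k/q}$ and $1-\sqrt{s_1(0)/s_1(\epsilon)}\asymp\epsilon/h$.

*Rotation.* Now $\zeta_1\lesssim\zeta_2=\sqrt{s_1/v}\asymp\omega_{\mathcal N}$, and Lemma 4.2 gives
$$\operatorname{dist}(\mathcal N^\mu(\epsilon),\mathcal N^\mu(0))\gtrsim\zeta_2(\epsilon)\Big(1-\sqrt{s_1(0)/s_1(\epsilon)}\Big)\asymp\frac\epsilon h\,\omega_{\mathcal N}.$$

**Example 4.6 ($d=d'=2$).** Let $S=G\oplus(t_1)\oplus(t_2)\oplus\mathsf Y_2\oplus\mathsf H$, where
$$G=\begin{pmatrix}v&t_1&t_3&t_4\\t_1&\eta_1&\epsilon&t_5\\t_3&\epsilon&y_1&t_2\\t_4&t_5&t_2&s_1\end{pmatrix}.$$

*Type.* Dual step 1 removes $\eta_1,\eta_2,s_2$. For step 2, add the four relations that equate the diagonal and off-diagonal occurrences of $y_1,s_1,t_1,t_2$. On the remaining positions their sum is $G_{33}+G_{44}-G_{34}$ plus the two scalar blocks. This form is positive definite on those four positions, so $d_D\le2$. The direction $y_1=s_1=2$, $t_1=t_2=1$ gives $d_P\le2$.

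*Central solution.* In (10) we get $\rho_1=\rho_3=1/\sqrt3$ and $\rho_2=\epsilon/\sqrt{\eta_1y_1}$. The maximum of $t_1t_2\det G$ is a constant times
$$(vs_1)^{3/2}(\eta_1y_1)^{1/2}(\eta_1y_1-\epsilon^2).$$
With $\delta_k=\eta_k-y_{k-1}^2/y_k$, stationarity in $(\eta,y)$ reads
$$\frac1\mu=\frac1{\delta_1}+\frac1{2\eta_1},\qquad\delta_2=\mu,\qquad\frac{\eta_1}{\delta_1}+\frac12=\frac{2y_1^2}{\mu y_2},\qquad\frac{\eta_2}\mu=\frac{3(1-v)}{2v}.$$
So $\delta_1\asymp\mu$, and Lemma 4.1(a) gives $\eta_1\asymp g$, $y_1\asymp\sqrt g$ and $v\asymp\mu/g$. As in Example 4.5, $s_1\asymp\sqrt h$.

*Rotation.* The entries of $G$ are nonnegative, so it has a nonnegative dominant unit eigenvector $z$. Lemma 2.2 gives $z_1\ge\sqrt3/2$. Also $\lambda_1(G)\le\operatorname{tr}G\lesssim v$ on $\Omega_{\mathcal N}$. At $\epsilon=0$ the matrix $G$ splits into two $2\times2$ blocks, and $z_4=0$. In general $\lambda_1(G)z_4\ge G_{14}z_1$. Hence
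$$\operatorname{dist}(\mathcal N^\mu(\epsilon),\mathcal N^\mu(0))\ge z_4\gtrsim\frac{G_{14}}v=\frac{\rho_2}3\sqrt{\frac{s_1}v}\asymp\frac{\epsilon}{\mu^{3/4}+\epsilon}\,\omega_{\mathcal N}.$$

### 4.4. Tightness inside a nonlinearity interval

**Theorem 4.7.** *For every admissible pair $(d,d')$ there is a problem of that type, satisfying Assumptions 1 and 2, with the following properties. The point $0$ lies in a nonlinearity interval. For sufficiently small $c$ and both choices of $\mathcal U$,*
$$\operatorname{dist}\big(\mathcal U^\mu(\epsilon),\mathcal U^\mu(0)\big)\asymp\frac{|\epsilon|}{\mu^\beta+|\epsilon|}\,\omega_{\mathcal U}\qquad\text{throughout }\Omega_{\mathcal U}.$$

*Proof.* Central solutions and optimal partitions decompose under direct sums. By Section 4.1, a lower bound for one summand holds for the sum. To *symmetrize* a problem, take its direct sum with a copy in which $\bar C$ is replaced by $-\bar C$. This extends our lower bounds to negative $\epsilon$.

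For type $(1,1)$, symmetrize Example 4.3. Here $\mathcal N^\mu(\epsilon)=\mathcal B^\mu(\epsilon)^\perp$, and Remark 3 gives the nonlinearity interval.

For type $(2,2)$, symmetrize the sum of Examples 4.3 and 4.6. For the other types, symmetrize the sum of Examples 4.4 and 4.5. It remains to make the dimensions constant near $0$.

For a symmetrized problem, the vector
$$j=\big(\dim\mathcal B(\epsilon)-\dim\mathcal B(0),\ \dim\mathcal T(\epsilon)-\dim\mathcal T(0)\big)$$
is the same for all small $\epsilon\neq0$, because there are finitely many transition points. It is additive under direct sums. Consider four auxiliary primal problems.

| | Objective | Matrix | $j$ after symmetrizing |
|---|---|---|---|
| (i) | $\epsilon u$ | $(u)\oplus(1-u)$ | $(-2,0)$ |
| (ii) | $x_1-\epsilon x_0$ | $\mathsf C_1(x)\oplus(x_1)$ | $(2,0)$ |
| (iii) | $\epsilon x_1$ | $\mathsf C_1(x)\oplus(x_0)\oplus(1-x_1)$ | $(-3,1)$ |
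| (iv) | $x_1-\epsilon x_0$ | $\mathsf C_1(x)\oplus(x_0)$ | $(1,-2)$ |

For $\epsilon<0$, $\epsilon=0$ and $\epsilon>0$, the values of $\dim\mathcal B(\epsilon)$ are $(1,2,1)$ in (i), $(2,1,2)$ in (ii), $(3,4,2)$ in (iii) and $(1,1,2)$ in (iv). Strict complementarity fails only in (iii) for $\epsilon>0$ and in (iv) for $\epsilon=0$. In those cases $\mathcal T(\epsilon)$ is the coordinate of $(x_0)$. In particular, all four problems have type $(2,2)$.

The four vectors positively span $\mathbb R^2$. Hence a direct sum of copies of our problem and of the symmetrized auxiliary problems has $j=0$. Add one more symmetrized copy of each of (i) and (ii). The dimensions remain constant near $0$, and (ii) ensures that distinct parameters have distinct partitions. The upper bound is Theorem 3.5. ∎

**Corollary 4.8.** *For every problem of admissible type $(d,d')$, $\operatorname{dist}(\mathcal U^\mu(\epsilon),\mathcal U^\mu(0))\to0$ whenever $\mu\downarrow0$ and $\epsilon=o(\mu^{\alpha_{\mathcal U}})$. For the problem of Theorem 4.7, this distance stays bounded away from zero along $\epsilon=c\mu^{\alpha_{\mathcal U}}$.*

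*Proof.* The formulas in the proof of Lemma 3.2 give $\omega_{\mathcal U}\to0$ in the first case and $\omega_{\mathcal U}\asymp1$ in the second. Also $\alpha_{\mathcal U}<1-1/p\le\beta$, so the remaining factor in (8) tends to $1$ in the second case. ∎

## 5. Sensitivity outside a finite set

By Remark 3, membership in a nonlinearity interval does not imply a Lipschitz bound that is uniform in $\mu$. A standard kind of dimension argument from real algebraic geometry shows that only finitely many parameter values are exceptional. In this section the dominant subspaces have the dimensions of $\mathcal B(\bar\epsilon)$ and $\mathcal N(\bar\epsilon)$, and $\mathcal U^0(\epsilon):=\mathcal U(\epsilon)$.

**Theorem 5.1.** *Under Assumptions 1 and 2, there is a finite set $\mathcal F$ such that every $\bar\epsilon\in\operatorname{int}\mathcal E\setminus\mathcal F$ admits $c,K>0$ with*
$$\operatorname{dist}\big(\mathcal U^\mu(\epsilon),\mathcal U^\mu(\epsilon')\big)\le K|\epsilon-\epsilon'|$$
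*for $\mathcal U\in\{\mathcal B,\mathcal N\}$, $0\le\mu\le c$ and $\epsilon,\epsilon'\in[\bar\epsilon-c,\bar\epsilon+c]$.*

*Proof.* The map $\Phi(\mu,\epsilon)=(X^\mu(\epsilon),S^\mu(\epsilon))$ is smooth and semialgebraic on $(0,1)\times\operatorname{int}\mathcal E$. Hence $\varphi=(1+\|\dot\Phi\|)^{-1}$ is continuous and semialgebraic.

Let $\Sigma_\epsilon\subseteq[0,1]$ be the set of cluster values of $\varphi$ at $(0,\epsilon)$. It is a decreasing intersection of closures of images of half-discs, so it is a nonempty interval. The semialgebraic set $\{(0,\epsilon,z)\mid z\in\Sigma_\epsilon\}$ lies in the closure of the graph of $\varphi$ and is disjoint from that graph. It therefore has dimension at most one [3, Proposition 2.8.13]. So $\Sigma_\epsilon$ is a single point for all but finitely many $\epsilon$.

Suppose that $\Sigma_\epsilon=\{0\}$ for infinitely many $\epsilon$. Then this holds on a compact interval $J\subset\operatorname{int}\mathcal E$ of positive length. Fatou's lemma gives $\int_J\|\dot\Phi\|\,d\epsilon\to\infty$ as $\mu\downarrow0$. On the other hand, $\Phi$ is bounded on $(0,1)\times J$ by Lemma 3.1 and compactness. By cylindrical decomposition [3], the number of monotonicity intervals of each coordinate of $\Phi(\mu,\cdot)$ is bounded independently of $\mu$. The integral is therefore bounded, a contradiction.

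Let $\mathcal F$ consist of the transition points and of all $\epsilon$ with $0\in\Sigma_\epsilon$. We have shown that this set is finite. If $\bar\epsilon\notin\mathcal F$, then $\dot\Phi$ is bounded near $(0,\bar\epsilon)$.

By Lemmas 2.2 and 3.1, applied at $\bar\epsilon$, the two spectral gaps at $(\mu,\bar\epsilon)$ are bounded below for small $\mu$. Since $\dot\Phi$ is bounded, they stay bounded below for $\epsilon$ in a neighborhood independent of $\mu$. Formula (1) now proves the claim for $\mu>0$.

The dimensions of the partition are constant near $\bar\epsilon$. So Lemma 3.2, applied at each fixed $\epsilon$, gives $\mathcal U^\mu(\epsilon)\to\mathcal U(\epsilon)$. Passing to the limit proves the case $\mu=0$. ∎

## 6. Concluding remarks and future studies

We have determined the worst-case sensitivity of the approximate optimal partition for every pair of bounds on the primal and dual singularity degrees. A sign symmetry lowers the sensitivity for the types $(1,1)$ and $(2,2)$, and no such gain is possible for the other types. Restricting to a nonlinearity interval does not improve the worst case, although each problem has only finitely many exceptional parameter values.

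Our constants involve error bound constants of the optimal sets. Unlike the constants in [11], they cannot be read from one central solution, and computable estimates with the same orders would be useful. It also remains to extend the bounds to iterates in a neighborhood of the central path, and to describe the set $\mathcal F$ geometrically.
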